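# How Many Bits Does Any Optimizer Need? The Optimal Scaling Law for Training with Stochastic Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing precision scaling laws describe particular training algorithms. We determine the law of the best possible algorithm. Consider random-feature regression with spectral exponent $a$, target exponent $b$, width $M$ and $n$ samples, where each feature vector is stochastically rounded $r\ge2$ times at precision $p$. For fixed point and for floating point with subnormal numbers, the smallest prediction risk over all training algorithms is

$$
M^{1-b}+n^{-\frac{b-1}{b}}+\Big(\frac{q}{Mn}\Big)^{\frac{b-1}{a+b}}+\Big(\frac{q^2}{Mn}\Big)^{\frac{b-1}{2a}},\qquad q=\frac{4^{-p}}r,
$$

up to a factor $(Mn)^{o(1)}$. No relation among $M,n,p,r$ is assumed. At fixed precision, with one forward and one backward copy per sample, plain SGD already has the optimal compute exponent. Any better exponent requires logarithmically growing precision or repeated rounding of the same data, and we find the exact tradeoff for both. The lower bound compares rounding with a percolation process and then applies polynomial interpolation to the spectrum.

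## 1 Introduction

Large models are increasingly trained with matrix products in 8-bit and 4-bit formats. Stochastic rounding (SR) is a standard ingredient because it keeps these products unbiased (Gupta et al., 2015). Fitted scaling laws guide the choice of precision together with model and data size (Kumar et al., 2024).

Recent theory derives such laws for SGD in linear models with power-law spectra (Zhang et al., 2026; Wang and Mahoney, 2026). For $1<b<a$, Wang and Mahoney show that rounding both forward and backward features at fixed precision slows the compute-optimal risk from $F^{-(b-1)/(a+1)}$ to $F^{-(b-1)/(2a)}$. They also show that order $\log F$ bits restore the faster exponent.

These results concern SGD under a sufficient stability condition, and their simulations outside that condition decay faster. The slowdown could therefore be a property of the optimizer, which momentum, preconditioning or a better estimator might remove. This leads to our question:

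> *How much can any training algorithm learn from stochastically rounded features?*

We answer it with matching upper and lower bounds. The lower bound places no limit on memory or arithmetic. It holds on average over the Gaussian sketch and teacher used in the SGD analyses, so the two can be compared directly.

**Summary of main contributions.**

- **The optimal scaling law** (Section 3.1). We determine the best prediction risk jointly in width, sample size, precision and number of roundings.
- **Optimality of SGD at fixed precision** (Section 3.2). With two rounded copies per sample and $b<a$, the exponent $(b-1)/(2a)$ is an information-theoretic limit.
- **Bit requirements and data reuse** (Section 4). We find the exact number of bits per doubling of compute needed for each achievable exponent. At fixed precision and $b<a$, rounding old samples again gives a strictly better exponent than always drawing new ones.

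Appendix A discusses related work. Appendices B–D prove the lower bound, and Appendix E proves the upper bounds.

## 2 Model setup

**Dataset and random features.** We use the data model of Wang and Mahoney (2026), with a wider range of exponents. Inputs are $x\sim N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\lambda_j)_{j\le d}$. The teacher is $\theta_*\sim N(0,\operatorname{diag}(\vartheta_j))$. The label $y$ is $x^\top\theta_*$ plus Gaussian noise of fixed variance $\sigma^2>0$. Assume

$$
d=\lceil c_dM\rceil,\quad c_d>1,\qquad \lambda_j\asymp j^{-a},\quad \omega_j:=\lambda_j\vartheta_j\asymp j^{-b},\qquad a>1,\quad 1<b<a+1. \tag{1}
$$

The features are $z=Sx$, where $S\in\mathbb R^{M\times d}$ has i.i.d. $N(0,1/M)$ entries. Their covariance is $G=S\Sigma S^\top$. The sketch, teacher, inputs and label noises are independent.

**Stochastic rounding.** A format of precision $p\ge0$ is a discrete grid, unbounded in both directions, whose gaps satisfy

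$$
c_02^{-p}\le \text{length of any gap containing }x\le2^{-p}(1+|x|) \tag{2}
$$

for a fixed $c_0\in(0,1]$. This includes fixed point. It also includes floating point with $p$ mantissa bits, smallest normal number $c_0$, subnormals and no overflow.

The operator $Q_p$ sends $x$ to an endpoint of its gap, with probabilities chosen so that the mean is $x$. Feature coordinates have size $M^{-1/2}$, so a *rounded copy* of $z$ is $Q_p(\sqrt M z)/\sqrt M$. Different coordinates and copies are rounded independently.

**Training algorithms.** The training data $\mathcal D$ consist of $n$ labels and $r$ rounded copies of each of the $n$ feature vectors. One forward and one backward pass per sample corresponds to $r=2$.

A *training algorithm* is any measurable map from $\mathcal D$ to weights $v\in\mathbb R^M$. It may know every model parameter, but it does not observe $S$, $\theta_*$ or the random bits used in rounding. This covers momentum, Adam, second-order methods and any number of passes over the stored copies. Randomization does not help, by convexity of the risk. For nested grids, every precision schedule bounded by $p$ is covered too, since coarser copies can be generated from finer ones.

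**Prediction risk.** Test features are not rounded. Define

$$
\mathcal E(v)=\tfrac12\|S^\top v-\theta_*\|_\Sigma^2,\qquad \mathscr R^*=\inf_{v(\cdot)}\mathbb E\,\mathcal E(v(\mathcal D)),
$$

where the expectation includes the sketch and the teacher.

## 3 Scaling laws for optimal training

### 3.1 Main result for all training algorithms

Put $N=Mn$, $q=4^{-p}/r$ and

$$
k_*=\min\Big\{M,\ n^{1/b},\ (N/q)^{1/(a+b)},\ (N/q^2)^{1/(2a)}\Big\}. \tag{3}
$$

**Theorem 1 (Optimal scaling law).** *Assume (1) and (2). For every $\varepsilon>0$ and all $M,n\ge1$, $p\ge0$, $r\ge2$,*

$$
c_\varepsilon N^{-\varepsilon}\,k_*^{1-b}\ \le\ \mathscr R^*\ \le\ C\log^C(2N)\,k_*^{1-b}.
$$

*The constants do not depend on $M,n,p,r$. If $\lambda_j=j^{-a}$, the factor $c_\varepsilon N^{-\varepsilon}$ improves to $c\log^{-C}(2N)$. The lower bound also holds for $r=1$. A polynomial-time algorithm attains the upper bound.*

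The quantity $k_*^{1-b}$ is comparable to the four-term law in the abstract.

**Interpreting the four terms.** Informally, $k_*$ counts the directions that can be learned. Direction $j$ has variance $j^{-a}$ and contributes $j^{-b}$ to the target. The first two entries of (3) are the limits set by width and label noise.

Rounding adds variance about $q/M$ in every direction. Estimating a known direction then costs risk $(1+qj^a/M)/n$, which gives the third entry. The fourth entry is where $j^{-a}$ reaches $q/\sqrt{Mn}$, the threshold for an eigenvalue to be visible in the noisy sample covariance (Baik et al., 2005).

This threshold does not by itself give a lower bound, because labels carry further information. The correlation of labels with features estimates $G$ times the optimal weights, and rescaling it can fit a block of equal eigenvalues below the threshold. Our proof shows that, on weak directions, the mean response of every algorithm obeys the interpolation identities of a low-degree polynomial in $\lambda_j$ that vanishes at zero. Such a response cannot be close to one across a range of eigenvalues.

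### 3.2 Compute-optimal scaling law with precision

Let the budget $F$ bound the number of rounded feature values, so $rMn\le F$. For SGD at fixed precision, this is the compute of Wang and Mahoney up to a constant. For other algorithms we do not charge the remaining arithmetic, so our lower bounds also hold when it is charged.

**Theorem 2 (SGD is compute-optimal at fixed precision).** *Fix $p$ and let $r=2$. The smallest risk over all widths, sample sizes and algorithms within budget $F$ is*

$$
F^{-\frac{b-1}{a+\max\{a,b\}}+o(1)}.
$$

*It is attained by the last iterate of one-pass SGD with constant learning rate, where the output is set to zero if its norm exceeds $N^a$.*

**Table 1.** Optimal risk over all algorithms and an allocation attaining it, up to factors $F^{o(1)}$.

| Precision and reuse | Risk | $M$ | $n$ | $r$ |
|---|---|---|---|---|
| $p$ fixed, $r=2$ | $F^{-\frac{b-1}{a+\max\{a,b\}}}$ | $F^{\frac1{b+1}}$ | $F^{\frac b{b+1}}$ | $2$ |
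| $p$ fixed, $r$ free | $F^{-\frac{b-1}{a+b}}$ | $F^{\frac1{a+b}}$ | $F^{\frac b{a+b}}$ | $F^{\frac{a-1}{a+b}}$ |
| $p$ free | $F^{-\frac{b-1}{b+1}}$ | $F^{\frac1{b+1}}$ | $F^{\frac b{b+1}}$ | $2$ |

The table follows from Theorem 1. Every allocation satisfies

$$
k_*^{b+1}\le F,\qquad k_*^{a+b}\le4^pF,\qquad k_*^{2a}\le16^p\,rF, \tag{4}
$$

and substitution in (3) shows that the listed allocations attain the resulting orders.

## 4 Implications for low-precision training

### 4.1 How many bits: a requirement for every optimizer

The precision terms in (3) depend on width and data only through $Mn$. For $r=2$, the allocation $M\asymp F^{1/(b+1)}$, $n\asymp F/M$ therefore attains the limit in (4) at every precision. Solving for $p$ gives the following.

**Corollary 3 (Bit requirement).** *Let $r=2$ and $0<\gamma\le1/(b+1)$. Risk $F^{-\gamma(b-1)+o(1)}$ is achievable within budget $F$ if and only if*

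$$
p\ge\Big(\max\Big\{0,\ \frac{(a+b)\gamma-1}{2},\ \frac{2a\gamma-1}{4}\Big\}-o(1)\Big)\log_2F .
$$

For $b<a$, exact-arithmetic SGD has $\gamma=1/(a+1)$ and $M\asymp F^{1/(a+1)}$. The requirement becomes $p\ge(\max\{\frac{b-1}2,\frac{a-1}4\}-o(1))\log_2M$. Wang and Mahoney derive this same requirement for SGD when forward and backward precisions are equal. Corollary 3 shows that no optimizer can lower its leading constant.

### 4.2 Fresh and reused data

Wang and Mahoney leave a data-reuse law with SR open. Theorem 1 gives this law for optimal training: four times as many roundings of each sample are worth one bit.

When $b<a$, the second row of Table 1 is strictly better than the first. For $a=2$ and $b=3/2$, reuse improves $F^{-1/8}$ to $F^{-1/7}$. The reason is that the threshold $q/\sqrt{Mn}$ falls like $1/r$, but only like $1/\sqrt n$.

### 4.3 The cost of an unknown covariance

**Proposition 4 (Known sketch).** *If the algorithm is also given $S$, Theorem 1 holds with the fourth entry of (3) deleted.*

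Thus the last term of the law is the cost of learning the feature geometry from rounded data.

### 4.4 Other rounding rules

Theorem 1 uses the smallest gap in (2). The idealized grid of Wang and Mahoney has unbounded negative exponents and no smallest gap. Our method gives a weaker bound for that grid and for deterministic rounding.

**Proposition 5 (Other rounding rules).** *Consider round-to-nearest on a grid satisfying (2), or SR with fixed $r$ on the $p$-mantissa-bit grid with unbounded exponents. Then*

$$
\mathscr R^*\ge c_\varepsilon N^{-\varepsilon}\min\big\{M,\ n^{1/b},\ (2^pN)^{2/(a+2b)},\ (4^pN)^{1/a}\big\}^{1-b}.
$$

For $a>2$, these rules therefore also need $\Omega(\log F)$ bits to reach the last row of Table 1. We do not claim that Proposition 5 is tight.

## 5 Conclusion

We determined the best scaling law obtainable from stochastically rounded features in the power-law model. At fixed precision and without repeated rounding, SGD already has the best exponent, so improving it requires more informative features. Sharp logarithmic factors remain open, as do the optimal laws for the rules in Proposition 5, for data-dependent block scales and for algorithms that retain the rounding randomness.

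## Appendix A. Related work

**Theory of scaling laws.** Lin et al. (2024) and Paquette et al. (2024) analyze exact-arithmetic SGD with power-law random features. Zhang et al. (2026) and Wang and Mahoney (2026) add quantization, and their lower bounds apply to SGD. Our model and the approximation bound in Proposition D.1(i) come from the latter paper.

**Lower bounds with limited bits.** Mayekar and Tyagi (2020) and Kim (2026) prove algorithm-independent bounds for quantized gradient oracles. They limit the total bits per gradient on worst-case objectives and do not address feature spectra or model width.

**Noisy and quantized covariates.** Two independent roundings are used by Zhang et al. (2017) for regression and by Dirksen et al. (2022) for covariance estimation. Chen et al. (2023) study near-minimax estimation from dithered data.

The closest statistical result is due to Dang, Patil and Rinaldo (2026). They find minimax rates under additive Gaussian covariate noise and identify a cost of unknown eigendirections, which for moderate smoothness has the form of our fourth term at $M\asymp n$. They take dimension proportional to sample size, noisy test covariates, and worst-case targets with smoothness corresponding to $b\ge a+1$. We treat the SR channel, all aspect ratios, exact test features and a random target with $b<a+1$.

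**Proof techniques.** Comparing a noisy channel with erasures is the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Lemmas B.2 and B.3 are versions of known arguments, proved here in the form we need.

Polynomial moment matching is a standard lower-bound tool (Wu and Yang, 2016), and Kong and Valiant (2018) use polynomials in an unknown covariance to estimate learnability. Dual certificates for estimation appear in the low-degree analysis of Sohn and Wein (2025). Appendix C obtains polynomial constraints that hold for every estimator. Our upper bound uses the random-span argument of Bach (2017) and subsampled preconditioning as in Rudi et al. (2017).

## Appendix B. Stochastic rounding and erasures

This appendix replaces the rounded data by a sparse set of exactly observed entries.

### B.1 Shared notation

Put $\ell=\lceil\log^2N\rceil$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* if its complement has negligible probability. We may assume $N$ is large, because $cM^{1-b}\le\mathscr R^*\le C$ by Proposition D.1(i) and the choice $v=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_s$ for the $L^s$ norm.

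Let $u_t=\Sigma^{-1/2}x_t$, let $s_i$ be the $i$th row of $\sqrt M S$, and let $\beta=\Sigma^{1/2}\theta_*$. The vectors $u_t,s_i$ are independent standard Gaussians, and $\beta_j\sim N(0,\omega_j)$. The numbers being rounded and the risk are

$$
X_{ti}=\sum_j\sqrt{\lambda_j}\,u_{tj}s_{ij},\qquad 2\mathcal E(v)=|\Sigma^{1/2}S^\top v-\beta|^2.
$$

We use two standard facts. A standard Gaussian $m\times m'$ matrix $Z$ with $m'\ge m+2$ satisfies

$$
\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=\frac m{m'-m-1}. \tag{5}
$$

By Cauchy–Schwarz and Jensen, any conditional expectation $\bar g$ of $g$ satisfies

$$
\|\bar g\|_2^2\le\|\bar g\|_1^{1/2}\|g\|_3^{3/2}. \tag{6}
$$

### B.2 Sensitivity of one rounded entry

Let $P_x$ be the joint law of $r$ roundings of $x$, and put $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For an integer $k\le d$, define

$$
\delta=\ell^4k^{-a/2},\qquad
\kappa(x)=\min\Big\{1,\ 2\sup_{x',x''\in[x-\delta,x+\delta]}\mathsf h^2(P_{x'},P_{x''})\Big\},
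$$

$$
\pi_k=\sup_{\varsigma\ge\ell^{-a}}\ \mathbb E_{x\sim N(0,\varsigma^2)}\,\kappa(x).
$$

**Lemma B.1 (Average sensitivity).** *Under (2), $\pi_k\le\ell^Ck^{-a}/q$.*

*Proof.* Let $\Delta=c_02^{-p}$, and let $\operatorname{dist}(x)$ be the distance to the grid. For one rounding, the probabilities are piecewise linear in $x$, so $\mathsf h^2\le\|P_{x'}-P_{x''}\|_1\le4\delta/\Delta$.

If $\operatorname{dist}(x)\ge2\delta$, both points lie in one gap, of length $w\ge\Delta$. Each of the two probabilities is at least $\operatorname{dist}(x)/(2w)$ and varies by at most $2\delta/w$. Hence $\mathsf h^2\le4\delta^2/(\Delta\operatorname{dist}(x))$. Since $\mathsf h^2$ is subadditive over products,

$$
\kappa(x)\le\frac{16\,r\delta^2}{\Delta\max\{\operatorname{dist}(x),2\delta\}}. \tag{7}
$$

By unimodality, the $N(0,\varsigma^2)$ density sums to at most $1/\varsigma+1/\Delta$ over any $\Delta$-separated set. Therefore

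$$
\Pr(\operatorname{dist}(x)\le h)\le4\ell^ah/\Delta. \tag{8}
$$

Splitting the following integral at $h=1$ gives

$$
\mathbb E\frac1{\max\{\operatorname{dist}(x),2\delta\}}=\int_{2\delta}^\infty\frac{\Pr(\operatorname{dist}(x)\le h)}{h^2}\,dh\le1+\frac{4\ell^a}{\Delta}\log_+\frac1\delta .
$$

Finally $\log_+(1/\delta)\le\ell$, since $k\le d$. ∎

**Lemma B.2 (Variance contraction).** *Suppose any two output laws of a channel $W\to Y$ satisfy $2\mathsf h^2\le\kappa$. Then $\operatorname{Var}\mathbb E[g(W)\mid Y]\le\kappa\operatorname{Var}g(W)$ for every input law and every $g$.*

*Proof.* Cauchy–Schwarz gives $(Pf-P'f)^2\le2\mathsf h^2(P,P')(Pf^2+P'f^2)$. Averaging over two independent inputs gives $\operatorname{Var}\mathbb E[f(Y)\mid W]\le\kappa\,\mathbb Ef(Y)^2$. The two conditional expectation operators on centered functions are adjoint, so they have the same norm. ∎

### B.3 Comparison with percolation

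Let $\ell\le k\le d$. Fix a set of *hidden directions* $H\subset(k,d]$ with $|H|\le6\ell^2$. Write $X_{ti}=B_{ti}+W_{ti}$, where $W_{ti}$ collects the terms with $j\in H$.

Consider the complete bipartite graph on samples $t$ and coordinates $i$. Given $B$, declare each edge *open* with probability $\kappa(B_{ti})$, independently of everything else. Let $\mathcal O$ record the open edges and the values $W_{ti}$ on them.

**Lemma B.3 (Erasure comparison).** *Let the side information $\mathcal G$ and the random variable $g$ be functions of the sketch, teacher and unrounded samples. Suppose $\mathcal G$ determines $B$ and all labels. Then, for a negligible $\epsilon_N$,*

$$
\|\mathbb E[g\mid\mathcal G,\mathcal D]\|_1\le\|\mathbb E[g\mid\mathcal G,\mathcal O]\|_2+\epsilon_N\|g\|_2 .
$$

*Proof.* With overwhelming probability, all $|s_{ij}|$ and $|u_{tj}|$ with $j\in H$ are at most $\sqrt\ell$, and then all $|W_{ti}|\le\delta$. The left side equals $\sup_{|f|\le1}\mathbb E[gf(\mathcal G,\mathcal D)]$. Clipping each $W_{ti}$ to $[-\delta,\delta]$ before rounding thus changes it by at most $\epsilon_N\|g\|_2$. After clipping, bound the $L^1$ norm by the $L^2$ norm.

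Now replace rounded observations by erasure observations, one edge at a time. Let $W$ and $Y$ be the clipped input and the rounded output of the current edge $(t,i)$. Let $\mathcal Z$ consist of $\mathcal G$ and the current observations on all other edges. Apply Lemma B.2, conditionally on $\mathcal Z$, to $\mathbb E[g\mid W,\mathcal Z]$. This gives

$$
\operatorname{Var}\big(\mathbb E[g\mid Y,\mathcal Z]\,\big|\,\mathcal Z\big)\le\kappa(B_{ti})\operatorname{Var}\big(\mathbb E[g\mid W,\mathcal Z]\,\big|\,\mathcal Z\big).
$$

The right side is the corresponding variance when $W$ is revealed with probability $\kappa(B_{ti})$. So no replacement decreases the $L^2$ norm of the conditional mean. Revealing the unclipped values on open edges does not decrease it either. ∎

**Lemma B.4 (Open components).** *The expected number of open edges is at most $N\pi_k+1$. If*

$$
\pi_k\sqrt N\le(2\ell+1)^{-3}, \tag{9}
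$$

*then with overwhelming probability every open component has at most $\ell$ vertices on the smaller side of the graph.*

*Proof.* Call a vertex *good* if its vector $w$, equal to $u_t$ or $s_i$, satisfies $\sum_{j\le\ell}\lambda_jw_j^2\ge\ell^{-2a}$. By the $\chi^2$ lower tail, all vertices are good with overwhelming probability.

Given the vector at a good vertex, the offset $B_{ti}$ on an edge to a new vertex is a centered Gaussian with standard deviation at least $\ell^{-a}$. Integrate out the leaves of a tree one at a time. This shows that a fixed tree with $e$ edges is open and has only good vertices with probability at most $\pi_k^e$. The case $e=1$ gives the first claim.

Let $n_1\le n_2$ be the sizes of the two sides. A component violating the second claim contains a tree with $\ell+1$ vertices on the smaller side and $h\le\ell$ on the other. There are at most $n_1^{\ell+1}n_2^h(2\ell+1)^{2\ell}$ such trees, each with $\ell+h$ edges. Since $n_1^\ell n_2^h\le N^{(\ell+h)/2}$, the union bound is at most $N\ell(2\ell+1)^{-\ell}$, which is negligible. ∎

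## Appendix C. Polynomial constraints on weak directions

An open component may be very large. Its information nevertheless passes through a Gram matrix indexed by its smaller side. We identify linear functions about which that matrix says almost nothing.

### C.1 Conditioning on a Gram matrix

Let $k\ge\ell^4$, $1\le L\le\ell$ and $J\subset(2k,d]$ with $|J|=L+1$. Choose disjoint sets $I_1,\dots,I_L\subset(k,2k]$, each of size $2\ell+2$. Put

$$
H=J\cup I_1\cup\dots\cup I_L,\qquad \Lambda=\operatorname{diag}(\lambda_j)_{j\in H},\qquad \zeta=C_1\ell^4k^a\max_{j\in J}\lambda_j,
$$

where $C_1$ is a sufficiently large constant. Note that $|H|\le6\ell^2$.

**Lemma C.1 (Gram matrix).** *Let $Z$ be a standard Gaussian $m\times|H|$ matrix with $m\le\ell$. Let $\gamma,\xi\in\mathbb R^H$, where $\xi$ is supported on $J$ and $\xi^\top\Lambda^s\gamma=0$ for $0\le s<L$. Then every coordinate of*

$$
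\mu=\mathbb E[Z\xi\mid Z\Lambda Z^\top,\ Z\gamma]
$$

*has $L^2$ norm at most $2|\xi|\zeta^{L/4}$.*

*Proof.* The pair $(\Gamma,c)=(Z\Lambda Z^\top,Z\gamma)$ is a sum of independent contributions $(\Gamma_I,c_I)$ from the blocks $I=J,I_1,\dots,I_L$. Let $f(\Gamma,c)$ be smooth, with $f$ and all its derivatives bounded. Write $\partial_A$ for the derivative in $\Gamma$ along a symmetric matrix $A$.

*Step 1: each block $I_l$ controls one derivative.* We claim that

$$
|\mathbb E\,\partial_Af(\Gamma_{I_l},c_{I_l})|\le C\ell^2k^a\|A\|\,\|f\|_\infty. \tag{10}
$$

In this step, restrict $Z,\Lambda,\gamma$ to $I_l$. Let $P$ be the orthogonal projection onto $\gamma^\perp$, and set

$$
Y=Z\Lambda P,\qquad V(Z)=\tfrac12A(YY^\top)^{-1}Y.
$$

Then $V\Lambda Z^\top=A/2$ and $V\gamma=0$. Moving $Z$ along $V$ therefore moves $\Gamma$ along $A$ and fixes $c$. Gaussian integration by parts gives

$$
\mathbb E\,\partial_Af=\mathbb E\big[f\,(\langle V,Z\rangle-\operatorname{div}V)\big].
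$$

Let $\varsigma$ be the smallest singular value of $Y$. The map $Y\mapsto(YY^\top)^{-1}Y$ has values of norm $1/\varsigma$ and derivative of norm at most $3/\varsigma^2$. Hence

$$
|\langle V,Z\rangle|\le\sqrt m\,\|A\|\,\|Z\|_F/\varsigma,\qquad |\operatorname{div}V|\le C\ell^2\|A\|k^{-a}/\varsigma^2.
$$

By interlacing, $\Lambda P\Lambda$ has at least $2\ell+1$ eigenvalues above $ck^{-2a}$. So (5) gives $\mathbb E\varsigma^{-2}\le Ck^{2a}$, and (10) follows.

To justify the integration by parts, first replace $YY^\top$ by $YY^\top+\epsilon I$. The same bounds hold, and dominated convergence gives (10) as $\epsilon\downarrow0$.

Now suppose $|f|\le1$, and let $\bar f$ be $f$ averaged over the contributions of $I_1,\dots,I_L$. These averages commute with $\partial_A$. Applying (10) once per block gives

$$
\|\partial_A^L\bar f\|_\infty\le(C\ell^2k^a\|A\|)^L. \tag{11}
$$

*Step 2: low-degree terms vanish.* Let $\Theta(\Gamma_J,c_J)$ be a polynomial of degree less than $L$ in $\Gamma_J$. Allow its coefficients to be smooth functions of $c_J$ that are bounded together with their derivatives. For the column $Z_j$ with $j\in J$, integration by parts gives

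$$
\mathbb E[Z_j\Theta]=\gamma_j\,\mathbb E[\nabla_c\Theta]+2\lambda_j\,\mathbb E[(\nabla_\Gamma\Theta)Z_j],
$$

where $\nabla_\Gamma$ is the symmetric gradient. The entries of $\nabla_\Gamma\Theta$ have lower degree and do not depend on $j$. By induction, $\mathbb E[Z_j\Theta]=\gamma_j\sum_{s<L}\lambda_j^sw_s$ for vectors $w_s$ that do not depend on $j$. The hypothesis on $\xi$ then gives $\mathbb E[Z\xi\,\Theta]=0$.

*Step 3: the remainder is small.* Expand $\bar f(\Gamma_J,c_J)$ in $\Gamma_J$ about zero to degree $L-1$. By Step 2, only the remainder contributes to $\mathbb E[(Z\xi)_if]$.

We have $\|\Gamma_J\|\le\|Z_J\|_F^2\max_J\lambda_j$, and $\mathbb E\|Z_J\|_F^{4L}\le(m(L+1)+4L)^{2L}$. So (11) and Cauchy–Schwarz give

$$
|\mathbb E[(Z\xi)_i\,f(\Gamma,c)]|\le|\xi|\zeta^L.
$$

Taking the supremum over $f$ shows $\|\mu_i\|_1\le|\xi|\zeta^L$. Now apply (6). ∎

### C.2 Functions of the sketch that the data do not reveal

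**Proposition C.2 (Undetectable combinations).** *Assume (9) and $\zeta\le1$, and condition on any value of $\beta$. Let $\psi$ be supported on $J$, with $|\psi|\le1$ and*

$$
\sum_{j\in J}\psi_j\beta_j\lambda_j^s=0\qquad(1\le s\le L). \tag{12}
$$

*Then $g_i=\psi^\top\Sigma^{1/2}s_i$ satisfies $\|\mathbb E[g_i\mid\mathcal D]\|_1\le N^a\zeta^{L/8}+\epsilon_N$, where $\epsilon_N$ is negligible uniformly in $\beta,J,\psi,i$.*

*Proof.* Apply Lemma B.3, with $\mathcal G$ consisting of the labels and all coordinates of $s_{i'}$ and $u_t$ outside $H$. Condition on these coordinates and on the set of open edges, and restrict all vectors to $H$.

The hidden vectors are still independent standard Gaussians. Each remaining observation involves one sample or one open edge. Different components are therefore independent, and only the component of $i$ matters. By Lemma B.4 we may assume, at negligible cost, that it has $m\le\ell$ vertices on the smaller side.

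*Case $M\le n$.* Let the rows of $Z$ be the vectors $s_{i'}$ in the component. A sample $t$ in the component reveals at most $Z\Lambda^{1/2}u_t$ and a noisy value of $\beta^\top u_t$. Given $Z$, these pairs are independent centered Gaussians. Their covariance depends on $Z$ only through $Z\Lambda Z^\top$ and $Z\Lambda^{1/2}\beta$. Conditioning on these two statistics instead can only increase the $L^2$ norm of the conditional mean. By (12), Lemma C.1 applies with $\gamma=\Lambda^{1/2}\beta$ and $\xi=\Lambda^{1/2}\psi$, and it gives the claim.

*Case $M>n$.* If $i$ is isolated, its conditional mean is zero. Otherwise, let the rows of $Z$ be the vectors $u_t$ in the component. Reveal $\Gamma=Z\Lambda Z^\top$, $Z\beta$, the label noises, and $w_{i'}=Z\Lambda^{1/2}s_{i'}$ for every $i'$ in the component. These determine all observations in the component.

Given $Z$, the vectors $w_{i'}$ are independent $N(0,\Gamma)$. They therefore carry no information on $Z$ beyond $\Gamma$. Also $\mathbb E[g_i\mid Z,(w_{i'})]=(Z\Lambda\psi)^\top\Gamma^{-1}w_i$. So the conditional mean of $g_i$ given the revealed variables is

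$$
\mu^\top\Gamma^{-1}w_i,\qquad \mu=\mathbb E[Z\Lambda\psi\mid\Gamma,Z\beta].
$$

Its second moment is $\mathbb E[\mu^\top\Gamma^{-1}\mu]$. Since $\Lambda^{1/2}Z^\top\Gamma^{-1}Z\Lambda^{1/2}$ is a projection, Jensen's inequality gives $\mu^\top\Gamma^{-1}\mu\le|\Lambda^{1/2}\psi|^2\le C$. Hence

$$
\mathbb E[\mu^\top\Gamma^{-1}\mu]\le C\,\mathbb E(\mu^\top\Gamma^{-1}\mu)^{1/2}\le C\big(\mathbb E|\mu|^2\ \mathbb E\operatorname{tr}\Gamma^{-1}\big)^{1/2}\le C\sqrt\ell\,k^{a/2}\zeta^{L/4}.
$$

The last step uses (5) on the block $I_1$, and Lemma C.1 with $\gamma=\beta$ and $\xi=\Lambda\psi$. Taking square roots finishes the proof. ∎

## Appendix D. Proofs of the lower bounds

### D.1 Three obstructions

The next proposition uses the rounding rule only through $\pi_k$.

**Proposition D.1.** *In (ii) and (iii), let $\ell^4\le k\le d$ and let $N$ be large.*

*(i) $\mathscr R^*\ge cM^{1-b}$, even if $S$ is known.*

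*(ii) If $k^{-b}\min\{n,N\pi_k\}\le1/\ell$, then $\mathscr R^*\ge ck^{1-b}$, even if $S$ is known.*

*(iii) If (9) holds, then $\mathscr R^*\ge c_\varepsilon N^{-\varepsilon}k^{1-b}$. If also $\lambda_j=j^{-a}$, then $\mathscr R^*\ge\ell^{-C}k^{1-b}$.*

*Proof of (i).* The vector $\Sigma^{1/2}S^\top v$ lies in an $M$-dimensional subspace that is independent of $\beta$. The expected squared distance from $\beta$ to this subspace is at least $(d-M)\min_j\omega_j\gtrsim M^{1-b}$.

*Proof of (ii).* By (i) we may assume $2k\le d$. Fix $j\in(k,2k]$ and take $H=\{j\}$. Let $\mathcal G$ contain $S$, the labels, $|\beta_j|$, and all other coordinates of $\beta$ and of every $u_t$.

In the erasure experiment, also reveal $u_{tj}$ for each of the $n'$ samples that have an open edge. The remaining labels carry no information on the sign of $\beta_j$. For the $n'$ revealed samples, the two signs give Gaussian laws with $\mathsf h^2\le\beta_j^2\sum u_{tj}^2/\sigma^2$. The open edges are independent of $\beta_j$ and of $(u_{tj})_t$. Lemmas B.2 and B.4 therefore give

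$$
\|\mathbb E[\beta_j\mid\mathcal G,\mathcal O]\|_2^2\le6\omega_j^2\,\mathbb En'/\sigma^2=o(\omega_j).
$$

By Lemma B.3 and (6), $\|\mathbb E[\beta_j\mid\mathcal G,\mathcal D]\|_2^2=o(\omega_j)$, uniformly in $j$. Thus the $j$th coordinate of $\Sigma^{1/2}S^\top v$ estimates $\beta_j$ with mean squared error at least $\omega_j/2$. Sum over $j$.

*Proof of (iii).* We construct a unit vector that correlates with $\beta$, but not with the mean prediction of any algorithm of bounded risk.

*Step 1: interpolation windows.* For distinct positive nodes $x_1,\dots,x_{L+1}$, the Lagrange weights $c_l=\prod_{l'\ne l}(1-x_l/x_{l'})^{-1}$ satisfy

$$
\sum_lc_l=1,\qquad\sum_lc_lx_l^s=0\quad(1\le s\le L). \tag{13}
$$

Fix a large constant $A$, chosen in Step 3. We find $\Xi$, $L\le\ell$ and disjoint index sets $V_1,\dots,V_{L+1}\subset(2k,\Xi k]$, each of size at least $\max\{\ell,k/\Xi\}$, with the following property. For every $J$ containing one index from each $V_l$, the nodes $(\lambda_j)_{j\in J}$ have $|c_l|\le C$, and $N^a\zeta^{L/8}\le N^{-A}$. If $\Xi k>d$, part (i) already gives the bound obtained below, so assume $\Xi k\le d$.

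For a general spectrum, take $\Xi=N^{2\varepsilon}$, $k_1=\lceil kN^\varepsilon\rceil$ and $V_l=(D^lk_1,2D^lk_1]$. For a large constant integer $D$, consecutive nodes differ by a factor of at least two, so $|c_l|\le2^L$. Also $\zeta\le N^{-\varepsilon}$, so a constant $L=L(A,\varepsilon)$ suffices.

If $\lambda_j=j^{-a}$, take $\Xi=\ell^8$, $L=\ell$ and

$$
V_l=\Big\{j:\ l^2\le\ell^8(k/j)^a\le l^2\Big(1+\frac1{2(L+1)^2}\Big)\Big\}.
$$

These sets have size at least $ck/\ell^2$, and $\zeta\le C/\ell^2$. For nodes exactly proportional to $l^2$,

$$
|c_l|=\frac{2\,((L+1)!)^2}{(L+1-l)!\,(L+1+l)!}\le2.
$$

Since $l^2/|l^2-l'^2|\le L+1$, the permitted perturbation increases each of the $L$ factors of $|c_l|$ by a ratio of at most $(1-\frac1{2(L+1)})^{-1}$. Hence $|c_l|\le4$.

*Step 2: the certificate.* A standard Gaussian has absolute value at least one with probability above $0.3$. So, with probability at least $1/2$, we have $|\beta|\le C$ and at least a quarter of the indices in every $V_l$ satisfy $\beta_j^2\ge\omega_j$. Condition on such a $\beta$.

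From these indices form $h\ge\max\{1,k/(4\Xi)\}$ disjoint sets $J$, each containing one index from every $V_l$. For a selected index $j\in V_l$, put $\psi_j=c_l/\beta_j$, using the Lagrange weights of its own set. Put $\psi_j=0$ elsewhere. By (13), each set satisfies (12) and contributes one to $\psi^\top\beta$. Also $|\psi|^2\le Ch\ell(\Xi k)^b$. After normalizing $\psi$ to unit length,

$$
(\psi^\top\beta)^2\ge\frac{h}{C\ell(\Xi k)^b}\ge\max\Big\{\frac{k^{1-b}}{C\ell\,\Xi^{1+b}},\ N^{-2b}\Big\}. \tag{14}
$$

Let $g_i=\psi^\top\Sigma^{1/2}s_i$. Summing Proposition C.2 over the $h\le d$ sets gives $\|\mathbb E[g_i\mid\mathcal D]\|_1\le CN^{1-A}$.

*Step 3: applying the certificate.* Let $v$ be the output of any algorithm, and put $e=\Sigma^{1/2}S^\top v$. We show that $\mathbb E|e-\beta|^2\ge(\psi^\top\beta)^2/4$. We may assume $\mathbb E|e-\beta|^2\le|\beta|^2$, so that $\mathbb E|e|^2\le C$. Since $|v|\le|e|\,\|G^{-1}\|^{1/2}$, equation (5) gives $\mathbb E|v|\le CN^{1+a/2}$.

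We have $\psi^\top e=M^{-1/2}\sum_iv_ig_i$, and $v$ is a function of $\mathcal D$. Splitting according to whether $|v|\le R$ gives

$$
|\mathbb E\,\psi^\top e|\le CR\sqrt M\,N^{1-A}+C\big(N^{1+a/2}/R\big)^{1/2}.
$$

Choose $R=N^{a+2b+2}$ and $A=a+3b+4$. The right side is then $o(N^{-b})$. By (14),

$$
\mathbb E|e-\beta|^2\ge(\psi^\top\beta-\mathbb E\,\psi^\top e)^2\ge(\psi^\top\beta)^2/4 .
$$

Average over $\beta$, use (14) again, and rescale $\varepsilon$. ∎

### D.2 Lower bounds in Theorem 1 and Proposition 4

By Lemma B.1, for a large constant $C$ the hypotheses of Proposition D.1(ii) and (iii) hold respectively at

$$
k=\big\lceil\ell^C\min\{n^{1/b},(N/q)^{1/(a+b)}\}\big\rceil,\qquad k=\big\lceil\ell^C(N/q^2)^{1/(2a)}\big\rceil .
$$

If either value exceeds $d$, use part (i) in its place. The largest of the three bounds gives the lower bound in Theorem 1. Parts (i) and (ii) alone give the lower bound in Proposition 4. ∎

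### D.3 Proof of Proposition 5

By Proposition D.1, it suffices to show $\pi_k\le\ell^C2^pk^{-a/2}$. For round-to-nearest, $\kappa$ vanishes unless $x$ is within $\delta$ of the midpoint of a gap. The midpoints are $c_02^{-p}$-separated, so (8) gives the claim.

For unbounded exponents, gaps near $x$ have length comparable to $2^{-p}|x|$. The region $|x|\le2^{p+2}\delta$ has length $O(2^p\delta)$. For $i\ge2$, the region $2^{p+i}\delta\le|x|\le2^{p+i+1}\delta$ meets $O(2^p)$ gaps, each of length comparable to $2^i\delta$. Applying (7) with this local gap length, the integral of $\kappa$ over one such gap is $O(r\delta\,i2^{-i})$. Hence $\int\kappa\le Cr2^p\delta$. The Gaussian densities defining $\pi_k$ are at most $\ell^a$, which proves the claim. ∎

## Appendix E. Proofs of the upper bounds

### E.1 Sketch geometry and rounding moments

Let $k=\lfloor k_*/\ell^6\rfloor$. If $k=0$, the output $v=0$ proves the upper bound in Theorem 1. Otherwise $M,n\ge\ell^6$, and we put $\lambda=k^{-a}$.

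**Sketch event.** The singular values of a standard Gaussian $m'\times m$ matrix, $m'\ge m$, lie within $\sqrt m+x$ of $\sqrt{m'}$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35). So, with overwhelming probability, the singular values of $S$ and of its first $\lfloor M/4\rfloor$ columns lie in $[c,C]$. The eigenvalues of $G$ then satisfy

$$
cM^{-a}\le g_j\le Cj^{-a},\qquad \sum_j\min\{1,g_j/\lambda\}\le Ck. \tag{15}
$$

Let $v^\circ$ be the shortest vector with $(S^\top v^\circ)_j=\theta_{*,j}$ for $j\le k$. Then $|v^\circ|^2\le C\sum_{j\le k}\theta_{*,j}^2$ and $\mathcal E(v^\circ)\le C\lambda|v^\circ|^2+\sum_{j>k}\beta_j^2$. Since $b<a+1$,

$$
A_k:=2\mathcal E(v^\circ)+\lambda|v^\circ|^2\quad\text{satisfies}\quad\mathbb E_{\theta_*}A_k\le Ck^{1-b}. \tag{16}
$$

This argument applies to every $1\le k\le M/4$.

**Removing rare events.** Each algorithm below finally replaces its output by zero if $|v|>N^a$ or if a required inverse does not exist. On the sketch event, and when $|\beta|\le\ell$, the norm test cannot increase the risk, by (15). The resulting risk has a polynomially bounded second moment, so negligible events may be ignored.

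The variables $X_{ti}$ are uniformly sub-exponential, so all lie in $[-\ell,\ell]$ with overwhelming probability. We may therefore subdivide the gaps outside this interval and assume that every gap has length at most $2^{-p}(1+\ell)$.

**Gradient noise.** Let $z^{\rm fw}$ and $z^{\rm bw}$ be the averages of two disjoint groups of $\lfloor r/2\rfloor$ copies of $z$. Say that a vector $f$ has *proxy* $\Omega$ if $\mathbb Ee^{h^\top f}\le e^{h^\top\Omega h/2}$ for all $h$. Condition on $S$ and $\theta_*$. By Hoeffding's lemma, both averages have proxy $G+\nu I$, where $\nu=C\ell^2q/M$. The residual $v^\top z^{\rm fw}-y$ has proxy

$$
\rho(v)=\sigma^2+2\mathcal E(v)+\nu|v|^2 .
$$

The gradient estimate $\hat g(v)=z^{\rm bw}(v^\top z^{\rm fw}-y)$ is unbiased for $\nabla\mathcal E(v)$. Cauchy–Schwarz and sub-Gaussian fourth moments give

$$
\operatorname{Cov}\hat g(v)\preceq C\rho(v)(G+\nu I). \tag{17}
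$$

**Lemma E.1 (Concentration).** *Let $(f_t,f_t')$, $t\le n_0\le N$, be i.i.d. pairs of vectors in dimension at most $N$, each vector having proxy $\Omega$. With overwhelming probability, $\max_t|f_t|^2\le C\ell\operatorname{tr}\Omega$ and*

$$
\Big\|\frac1{n_0}\sum_tf_t'f_t^\top-\mathbb Ef_1'f_1^\top\Big\|\le C\sqrt{\frac{\ell\|\Omega\|\operatorname{tr}\Omega}{n_0}}+\frac{C\ell^2\operatorname{tr}\Omega}{n_0}.
$$

*Proof.* The squared norms are sub-exponential at scale $\operatorname{tr}\Omega$, which gives the first claim. Truncating both squared norms at $C\ell\operatorname{tr}\Omega$ changes the mean by a negligible multiple of $\operatorname{tr}\Omega$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) concerns independent centered matrices $Z_t$ with $\|Z_t\|\le R$ and with $\|\sum\mathbb EZ_tZ_t^\top\|$ and $\|\sum\mathbb EZ_t^\top Z_t\|$ at most $V$. It gives $\Pr(\|\sum Z_t\|\ge x)\le2Ne^{-x^2/(2V+2Rx/3)}$. Here $R\le C\ell\operatorname{tr}\Omega$, and Cauchy–Schwarz gives $V\le Cn_0\|\Omega\|\operatorname{tr}\Omega$. ∎

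### E.2 Upper bound in Theorem 1

Put $\chi=1+\nu/\lambda$ and $m_*=k+M\nu^2/\lambda^2$. The definition of $k$ gives

$$
k\chi^2\lesssim m_*\lesssim n\ell^{-6},\qquad M\nu/\lambda\lesssim\sqrt N\,\ell^{-4},\qquad k\chi/n\lesssim k^{1-b}. \tag{18}
$$

**The algorithm.** Split the samples into $\ell+2$ batches of size $n_0=\lfloor n/(\ell+2)\rfloor$.

1. If $M\le n$, put $U=I$ and $\mu=\lambda$. If $M>n$, let $U$ have rows $z^{\rm bw}/\sqrt{n_0}$ from the first batch, and put $\mu=\lambda^2$.
2. Let $\hat K$ be the average of $Uz^{\rm bw}(Uz^{\rm fw})^\top$ over the second batch.
3. Starting from $\alpha_0=0$, take $\ell$ steps
$$
\alpha_{t+1}=\alpha_t-(\hat K+\mu I)^{-1}\big(U\hat g_t(v_t)+\mu\alpha_t\big),\qquad v_t=U^\top\alpha_t,
$$
where $\hat g_t$ averages $\hat g$ over a new batch. Output $v_\ell$.

Define

$$
K=UGU^\top,\quad T=(K+\mu I)^{-1/2}U,\quad \tilde K=TGT^\top,\quad \Omega=\tilde K+\nu TT^\top.
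$$

Let $\alpha_*$ minimize $\Phi(\alpha)=2\mathcal E(U^\top\alpha)+\mu|\alpha|^2$. Put $v_*=U^\top\alpha_*$ and $e_t=(K+\mu I)^{1/2}(\alpha_t-\alpha_*)$. Then $v_t-v_*=T^\top e_t$ and $|e_0|^2=\Phi(0)-\Phi(\alpha_*)\le|\beta|^2$.

**Step 1: the reduced problem.** We claim that, with overwhelming probability,

$$
\begin{gathered}
\Phi(\alpha_*)\lesssim A_k,\qquad \nu|v_*|^2\lesssim|\beta|^2+\chi A_k,\\
\operatorname{tr}\tilde K\lesssim\ell k,\qquad \|\Omega\|\lesssim\chi,\qquad \chi\operatorname{tr}\Omega\lesssim n\ell^{-4}.
\end{gathered} \tag{19}
$$

For $M\le n$, we have $\lambda|v_*|^2\le\Phi(\alpha_*)\le A_k$ and $\Omega=(G+\nu I)(G+\lambda I)^{-1}$. By (15), $\chi\operatorname{tr}\Omega\lesssim m_*+M\nu/\lambda$. So (19) follows from (15) and (18).

For $M>n$, (18) gives $\nu\le\lambda$. The vector $(G^2+\lambda^2I)^{-1/2}G^{1/2}z^{\rm bw}$ then has a proxy with norm at most $2$ and trace $O(k)$. Also $\mathbb Ez^{\rm bw}(z^{\rm bw})^\top\succeq G$. By Lemma E.1, the matrix $\hat C=G^{1/2}U^\top UG^{1/2}$ satisfies

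$$
\hat C+\lambda^2I\succeq\tfrac12(G^2+\lambda^2I),\qquad \operatorname{tr}\tilde K=\operatorname{tr}\hat C(\hat C+\lambda^2I)^{-1}\le2\operatorname{tr}\hat C(G^2+\lambda^2I)^{-1}\lesssim\ell k .
$$

Consequently,

$$
\min_\alpha\big\{\|U^\top\alpha-v^\circ\|_G^2+\lambda^2|\alpha|^2\big\}=\lambda^2(v^\circ)^\top G^{1/2}(\hat C+\lambda^2I)^{-1}G^{1/2}v^\circ\le\lambda|v^\circ|^2,
$$

which gives $\Phi(\alpha_*)\lesssim A_k$.

Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue below $\lambda$. Then $UU^\top\preceq K/\lambda+U\Pi U^\top$. The vector $\Pi z^{\rm bw}$ has a proxy with norm at most $2\lambda$ and trace $O(k\lambda+M\nu)$. Lemma E.1 gives

$$
\frac\nu{\lambda^2}\|U\Pi\|_F^2\lesssim\ell m_*,\qquad \frac\nu{\lambda^2}\|U\Pi\|^2\lesssim1+\frac{\ell^2m_*}{n_0}\lesssim1 .
$$

Hence $\operatorname{tr}\Omega\lesssim\ell m_*$ and $\|\Omega\|\lesssim1$. Finally $\nu|v_*|^2\le e_0^\top\Omega e_0\lesssim|\beta|^2$. This proves (19).

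**Step 2: the preconditioner.** The vectors $Tz^{\rm fw}$ and $Tz^{\rm bw}$ from the second batch have proxy $\Omega$. By Lemma E.1 and (19), with overwhelming probability,

$$
\|(K+\mu I)^{-1/2}(\hat K-K)(K+\mu I)^{-1/2}\|\le1/3.
$$

Therefore $P=(K+\mu I)^{1/2}(\hat K+\mu I)^{-1}(K+\mu I)^{1/2}$ satisfies $\|I-P\|\le1/2$.

**Step 3: the iteration.** Condition also on the first two batches, and let $R_t=\mathbb E\rho(v_t)$. We have $e_{t+1}=(I-P)e_t-P\xi_t$ for martingale differences $\xi_t$. By (17), $\mathbb E\xi_t\xi_t^\top\preceq CR_t\Omega/n_0$. Thus, for every $Q\succeq0$,

$$
\mathbb E\,e_t^\top Qe_t\le4^{-t}\|Q\|\,|\beta|^2+\frac{C\chi\operatorname{tr}Q}{n_0}\sum_{s<t}4^{s-t}R_s. \tag{20}
$$

Use (20) with $Q=\Omega$ in the inequality $R_t\le2\rho(v_*)+2\mathbb Ee_t^\top\Omega e_t$. By (19), the coefficient of the sum is at most $1/2$. Induction gives

$$
R_t\le4\rho(v_*)+4\cdot2^{-t}\|\Omega\|\,|\beta|^2.
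$$

Now use (20) with $Q=\tilde K$ in $\mathcal E(v_\ell)\le\Phi(\alpha_*)+e_\ell^\top\tilde Ke_\ell$, and average over the teacher. The transient terms are negligible, and $\mathbb E\rho(v_*)\lesssim1+\chi k^{1-b}$. By (16) and (18),

$$
\mathbb E\,\mathcal E(v_\ell)\lesssim k^{1-b}+\frac{\ell^2k\chi}{n}\big(1+\chi k^{1-b}\big)\lesssim\ell^2k^{1-b}.
$$

This completes the proof of Theorem 1. ∎

### E.3 Upper bound in Proposition 4

Define $k$ from the first three entries of (3), and take $v=(G+\lambda I)^{-1}\frac1n\sum_tz_t^{\rm bw}y_t$. Its mean minimizes $2\mathcal E(v)+\lambda|v|^2$, so the mean has risk at most $A_k$. By (17) at $v=0$, the variance contributes at most $C\rho(0)k\chi/n$. The last bound in (18) uses only the first three entries of (3). So the expected risk is $O(k^{1-b})$. ∎

### E.4 Proof of Theorem 2

The lower bound follows from Theorem 1 and (4). For the upper bound, let $m=\max\{a,b\}$ and choose

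$$
M=\big\lfloor(F/\log^{13}F)^{1/(a+m)}\big\rfloor,\qquad n=\lfloor F/(2M)\rfloor,\qquad \eta=M^{1-m}\ell^{-5}.
$$

Run $v_{t+1}=v_t-\eta\hat g(v_t)$ from $v_0=0$, with one new sample per step. Here $\nu\lesssim\ell^2/M$ and $\eta nM^{-a}\ge\ell$.

Let $v_*$ now denote the minimizer of $\mathcal E$. Apply (15) and (16) with $k=\lfloor M/4\rfloor$. Since $\|v_*-v^\circ\|_G^2\le A_k$, we obtain $\mathbb E\,\mathcal E(v_*)\lesssim M^{1-b}$ and $\mathbb E|v_*|^2\lesssim M^{a+1-b}$.

Condition on $S$ and $\theta_*$, and let $R=\max_{t\le n}\mathbb E\rho(v_t)$. The mean iterate is $(I-(I-\eta G)^t)v_*$. By (17), its covariance satisfies

$$
\operatorname{Cov}v_t\preceq C\eta R\,G^{-1}(G+\nu I).
$$

Hence

$$
R\le\sigma^2+|\beta|^2+\nu|v_*|^2+C\eta R\operatorname{tr}\big(G^{-1}(G+\nu I)^2\big).
$$

The trace is $O(\ell^4M^{a-1})$, so the last term is at most $R/2$. Averaging over the teacher gives $\mathbb ER\lesssim1+\ell^2M^{a-b}$. Therefore

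$$
\mathbb E\,\mathcal E(v_n)\lesssim M^{1-b}+e^{-c\ell}+\eta\,\ell^2\big(1+\ell^2M^{a-b}\big)\lesssim M^{1-b},
$$

which is the claimed order. ∎

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.
- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Chen, J., Ng, M. K. and Wang, D. (2023). Quantizing heavy-tailed data in statistical estimation. arXiv:2212.14562.
- Dang, H., Patil, P. and Rinaldo, A. (2026). High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
- Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. arXiv:2104.01280.
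- Gupta, S., Agrawal, A., Gopalakrishnan, K. and Narayanan, P. (2015). Deep learning with limited numerical precision. *ICML*.
- Kim, M. (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kumar, T. et al. (2024). Scaling laws for precision. arXiv:2411.04330.
- Lin, L., Wu, J., Kakade, S., Bartlett, P. and Lee, J. (2024). Scaling laws in linear regression: compute, parameters, and data. *NeurIPS*.
- Mayekar, P. and Tyagi, H. (2020). Limits on gradient compression for stochastic optimization. *ISIT*.
- Paquette, E., Paquette, C., Xiao, L. and Pennington, J. (2024). 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*.
- Polyanskiy, Y. and Wu, Y. (2020). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
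- Rudi, A., Carratino, L. and Rosasco, L. (2017). FALKON: an optimal large scale kernel method. *NeurIPS*.
- Sohn, Y. and Wein, A. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Wang, Z. and Mahoney, M. W. (2026). Where, when, and how many bits? Scaling laws for SGD with stochastic rounding. arXiv:2610.41074.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*.
- Zhang, D., Tang, X., Liang, Y. and Zou, D. (2026). Scaling laws for precision in high-dimensional linear regression. arXiv:2602.19241.
- Zhang, H. et al. (2017). ZipML: training linear models with end-to-end low precision, and a little bit of deep learning. *ICML*.
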